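# Locating the spectrum of Linsker's learning rule in rotationally symmetric systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Linsker's Hebbian rule is driven by the operator $\mathbf Q+k_2\mathbf J$, a covariance plus a term of rank one. MacKay and Miller proved that, as $k_2$ varies, the eigenvalues that move stay within adjacent, non-overlapping ranges. Their theorem does not say where these ranges lie relative to the eigenvalues that do not move.

We locate the ranges in the continuum limit, in every dimension $D\ge2$, for every continuous isotropic covariance function and every radially non-increasing synaptic density. The lower end of the $j$th range is at least the $j$th eigenvalue of the d-modes, with equality for a pill-box density. If the density is log-concave as a function of $r^\beta$, the lower end is at most $1+D/\beta$ times that eigenvalue. This factor is optimal for the gaussian density.

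We then decide in three cases which mode grows fastest. For a pill-box density and a non-increasing covariance $C$, it is the bi-lobed mode whenever $k_2\le-C(0)$. For a density with a quadratic peak and a sufficiently narrow non-negative covariance of finite second moment, it is a rotationally symmetric mode for every $k_2$. For Linsker's gaussians we find the exact boundary between the two regimes. In the plane, the bi-lobed regime disappears when the ratio of covariance size to arbor size falls below about $0.115$.

## 1 Introduction

Linsker [10] found that centre–surround and oriented receptive fields develop in a linear network under a simple Hebbian rule. MacKay and Miller [11] explained these structures through the eigenvectors of the operator that drives the rule. Their general result, theorem 2 of [11], describes how the spectrum depends on a parameter $k_2$. Eigenvectors with no DC component are unaffected. The remaining eigenvalues increase with $k_2$, each between two asymptotes, and neighbouring eigenvalues share an asymptote.

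The fastest-growing structure depends on the heights of these asymptotes relative to the unaffected eigenvalues. In [11] one height was estimated, for gaussian covariance and density, by a perturbation argument of limited range. The resulting picture was conjectured to persist for all monotonic non-negative covariances and densities. In this paper we bound all the asymptotes for a general rotationally symmetric system, and then examine that conjecture.

### 1.1 The learning equation

Let $A$ be the synaptic density on $\mathbb R^D$ and $C$ the covariance function. Until the weights saturate, the mean synaptic strength $v$ obeys $\dot v=(\mathbf Q+k_2\mathbf J)v+k_1$, where

$$
\mathbf Qv(x)=\int C(x-y)\,v(y)A(y)\,dy,\qquad \mathbf Jv=\int v(y)A(y)\,dy .
$$

These operators are compact and self-adjoint on $L^2(A\,dx)$, whose inner product we write as $\langle\cdot,\cdot\rangle$. Linsker's network has $D=2$. We allow any $D\ge2$, and make two assumptions throughout.

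**Assumption 1** *$C$ is continuous, radial, positive definite and not constant.*

**Assumption 2** *$A\ge0$ is radial and non-increasing, and $0<N=\int A\,dx<\infty$.*

The covariance may oscillate in sign, as it does in Linsker's higher layers. A *pill-box* density is a positive multiple of the indicator function of a ball.

### 1.2 Overview

Section 2 fixes the notation. Section 3 states the main theorem, which locates the asymptotes. Section 4 determines the principal eigenfunction in three classes of systems. The proofs are in the appendices.

The theorem of [11] is an instance of interlacing under a rank-one modification [7]. For a matrix with no further structure it cannot be improved, since any strictly interlacing pair of spectra can occur. Here the extra information comes from comparing different angular sectors.

Several special cases of such a comparison are known.

- On a uniform disc, Noll's formula [13] for the covariances of Zernike coefficients depends on the azimuthal order only through signs. The pill-box statements in theorem 1 can be read off from that formula when $D=2$, and we do not claim them as new in that case.
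- For operator monotone functions of the Laplacian in a ball, Kwaśnicki and Wszoła [9] show that the eigenvalues are monotone in the angular order. For the fractional Laplacian in a ball, the second eigenfunction is known to be antisymmetric [1, 5].
- For a gaussian kernel with a gaussian weight, Ebner et al. [4] give the complete spectrum and the secular equations for certain finite-rank corrections.

To our knowledge, the bounds for a general covariance with a non-uniform density, and the criteria of section 4, are new.

## 2 Analysis in Terms of Angular Sectors

The operator $\mathbf Q+k_2\mathbf J$ commutes with rotations. It therefore acts separately on each sector of functions $f(r)Y(\theta)$, where $Y$ is a spherical harmonic of degree $l$. As in [11], the sectors $l=0,1,2$ contain the s-, p- and d-modes. Only the s-modes are affected by $k_2$.

Let $\mathbf P$ be the orthogonal projection that removes the constant, or DC, part of a function. We use three sequences of eigenvalues:

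- $\lambda_{l,1}\ge\lambda_{l,2}\ge\cdots$ for $\mathbf Q$ in sector $l$, with one fixed harmonic $Y$;
- $s_1(k_2)\ge s_2(k_2)\ge\cdots$ for $\mathbf Q+k_2\mathbf J$ in sector $0$;
- $\mu_1\ge\mu_2\ge\cdots$ for $\mathbf{PQP}$ in sector $0$.

Each sequence lists the positive eigenvalues with multiplicity, and is continued by zeros if there are only finitely many. In the notation of [11], $\lambda_{1,1}$ belongs to the bi-lobed mode 2p and $\lambda_{2,1}$ to 3d, while $\mu_1$ belongs to 2s at $k_2=-\infty$.

The $\mu_j$ are the asymptotes in the theorem of [11]. For every real $k_2$,

$$
s_{j+1}(k_2)\le\mu_j\le s_j(k_2),\qquad \lim_{k_2\to-\infty}s_j(k_2)=\mu_j=\lim_{k_2\to+\infty}s_{j+1}(k_2). \tag{1}
$$

Let $\bar q=\langle1,\mathbf Q1\rangle/N^2$ be the average covariance. Then also

$$
s_j(k_2)\le\frac{\mu_j}{1-\bar q/|k_2|}\qquad\text{for }k_2<-\bar q. \tag{2}
$$

Appendix A gives the elementary proofs of (1) and (2) in the present setting.

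By Bochner's theorem there is a finite positive measure $\sigma$ on $[0,\infty)$ such that

$$
C(x)=\iint e^{i\kappa\,\theta\cdot x}\,d\theta\,d\sigma(\kappa),
$$

where $d\theta$ is the uniform probability measure on the sphere. We call $\sigma$ the power spectrum.

## 3 The effect of the parameter $k_2$

### 3.1 General Theorem: the location of the asymptotes

**Theorem 1** *Under assumptions 1 and 2, the following hold for all $j\ge1$ and $l\ge0$.*

1. *The $j$th asymptote is at least the $j$th d-eigenvalue. Hence, for every real $k_2$,*
$$s_j(k_2)\ge\mu_j\ge\lambda_{2,j}.$$

2. *Let $\beta>0$, and suppose that $A(r)=e^{-V(r^\beta)}$ with $V:[0,\infty)\to(-\infty,\infty]$ convex and non-decreasing. Then*
$$\mu_j\le\Big(1+\frac D\beta\Big)\lambda_{2,j}.$$

3. *If $A$ is a pill-box, then $\mu_j=\lambda_{2,j}$. Conversely, suppose that the support of $\sigma$ has a finite accumulation point, as it does when $C$ is integrable. If $\mu_j=\lambda_{2,j}$ for every $j$, then $A$ is a pill-box.*

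4. *Raising the angular order by two never raises an eigenvalue: $\lambda_{l,j}\ge\lambda_{l+2,j}$. For a pill-box, also $\lambda_{l+2,j}\ge\lambda_{l,j+1}$.*

The proof is in appendix B. It represents all sectors by quadratic forms on the single space $L^2(\sigma)$. On that space, the form for the constrained s-modes equals the form for the d-modes plus a variance.

### 3.2 Implications

By parts 1 and 4, the largest eigenvalue of $\mathbf Q+k_2\mathbf J$ is

$$
\max\{s_1(k_2),\ \lambda_{1,1}\}.
$$

So it is always attained by an s-mode or a p-mode, whatever the covariance and whatever the value of $k_2$.

Consider Linsker's gaussian density in the plane, with or without truncation to a disc. Here $\beta=2$, and for every covariance function satisfying assumption 1,

$$
\lambda_{2,j}\le\mu_j\le2\lambda_{2,j}\qquad(j=1,2,\dots).
$$

For any radial log-concave density in the plane, the same holds with the factor $3$.

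Part 2 and equation (2) also give a test for symmetry breaking that uses only $\bar q$ and two eigenvalues independent of $k_2$. Put $\vartheta=(1+D/\beta)\lambda_{2,1}/\lambda_{1,1}$. If $\vartheta<1$, the leading p-mode outgrows every s-mode for all $k_2<-\bar q/(1-\vartheta)$. For the gaussians with size ratio $2/3$ used in [10, 11], this range is approximately $k_2<-2.6$. It includes Linsker's value $k_2=-3$.

### 3.3 How sharp are the bounds?

The lower bound is attained by the pill-box. For the gaussian density, the factor $1+D/2$ cannot be reduced, since $\mu_1/\lambda_{2,1}$ tends to it as a gaussian covariance becomes wide (appendix E.3).

Monotonicity of $A$ cannot be dropped. Take $C$ gaussian, and let $A$ be the indicator of a shell $1<r<1+\delta$. As $\delta\to0$, the radial kernel becomes constant on the shell, so $\mu_1/N\to0$. But $\lambda_{2,1}/N$ has a positive limit.

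The step of two in part 4 cannot be replaced by a step of one. For the unit pill-box in the plane and $C=J_0(\kappa r)$,

$$
\lambda_{0,1}-\lambda_{1,1}=2\pi\int_0^1\big(J_0(\kappa r)^2-J_1(\kappa r)^2\big)\,r\,dr=\frac{2\pi}{\kappa}J_0(\kappa)J_1(\kappa).
$$

This is negative when $\kappa$ lies between the first positive zeros of $J_0$ and $J_1$.

## 4 Criteria for the Principal Eigenfunction

It remains to decide between the leading s-mode and the leading p-mode. The answer depends on the shape of the density.

### 4.1 Pill-box densities

MacKay and Miller report a calculation in which a pill-box density leaves their eigenfunctions qualitatively unchanged. For the principal eigenfunction, this holds with every monotonic covariance.

**Theorem 2** *Let $A$ be a pill-box, and let $C$ be a non-increasing function of $r$ satisfying assumption 1. For every $k_2\le-C(0)$, the principal eigenspace of $\mathbf Q+k_2\mathbf J$ consists exactly of the bi-lobed functions*

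$$
f(r)\,\frac{e\cdot x}{r},\qquad e\in\mathbb R^D,
$$

*where $f$ is one fixed function, positive for $r>0$ inside the ball.*

The proof is in appendix C.

### 4.2 Peaked densities

A peak in the density can reverse this ordering.

**Theorem 3** *In addition to assumptions 1 and 2, suppose that $C\ge0$, that $\int(1+|x|^2)C(x)\,dx<\infty$, and that*

$$
A(r)=A(0)\big(1-p\,r^\gamma+o(r^\gamma)\big)\quad(r\to0),\qquad p>0,\quad 0<\gamma\le D.
$$

*Then, for all sufficiently small $\varepsilon>0$, the system with covariance $C(x/\varepsilon)$ has $\mu_1>\sup_{l\ge1}\lambda_{l,1}$. Its principal eigenfunctions are therefore s-modes for every real $k_2$.*

The proof is in appendix D. The leading modes concentrate near the peak, and the DC constraint can be met at negligible cost by a weak, wide surround.

### 4.3 Exact solution for Linsker's system

Let $C=e^{-r^2/2c}$ and $A=e^{-r^2/2a}$. The sizes $c$ and $a$ are called $C$ and $A$ in [11]. Define $L\in(0,1)$ by $(1-L)^2/L=c/a$, and put

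$$
w_n=\frac{(D/2)_n}{n!},\qquad \Phi(L)=1-\sum_{n\ge1}\frac{w_n\,L^{2n-1}}{1+L+\dots+L^{2n-2}},
$$

where $(\cdot)_n$ is the rising factorial.

**Theorem 4** *The function $\Phi$ has exactly one zero $L_D$ in $(0,1)$. For the gaussian system:*

1. *If $L\ge L_D$, the principal eigenfunction is an s-mode for every real $k_2$.*

2. *If $L<L_D$, the principal eigenfunctions are the 2p modes for $k_2<k^*$, and the principal eigenfunction is an s-mode for $k_2>k^*$, where*
$$k^*=-\frac{(1-L)^{1+D/2}}{(1+L)^{D/2}\,\Phi(L)}.$$

3. *For every $k_2<0$, and also at $k_2=-\infty$, the leading s-mode has exactly one radial node. It is thus a centre–surround function.*

The proof is in appendix E. In the plane, the critical value is the solution of

$$
\frac{L^3}{1-L^3}+\frac{L^5}{1-L^5}+\frac{L^7}{1-L^7}+\dots=1 .
$$

Numerically $L_2\approx0.713$, which corresponds to $c/a\approx0.115$. For Linsker's ratios $c/a=2/3$ and $2/5$, we obtain $k^*\approx-0.43$ and $-0.40$.

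The interval $k^*<k_2<0$ is the centre–surround regime found by Tang [16], and theorem 4 gives its exact extent. Below the critical ratio, this regime extends to $k_2=-\infty$.

## 5 Discussion

For rotationally symmetric systems with a non-increasing density, the d-modes provide a scale for the whole spectral diagram of [11]. They bound every asymptote from below. They bound it from above, up to an explicit factor, when the density is log-concave in a power of $r$.

MacKay and Miller found that 2p leads at large negative $k_2$ wherever their perturbation theory was valid, roughly for $c/a>0.2$. Theorem 4 confirms this. They noted that the opposite ordering was possible in principle, but conjectured that the qualitative picture would survive for all monotonic non-negative covariances and densities. As regards the lead of 2p, that conjecture is true for pill-box densities and false in general. It fails for Linsker's own gaussians when the covariance is narrow enough.

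All our results concern the linear operator in the continuum limit. They do not describe the effect of the saturating limits on the weights, for which see [6]. We have also not decided between the s- and p-modes for every pair $(A,C)$.

## A The range of each eigenvalue

We work in sector 0 and use the max–min principle. The forms of $\mathbf Q+k_2\mathbf J$ and $\mathbf{PQP}$ agree on the functions of mean zero, a subspace of codimension one. This gives the inequalities in (1).

Write $v=\mathbf Pv+t/\sqrt N$, so that $\langle v,\mathbf Jv\rangle=Nt^2$. The triangle inequality for the seminorm $\|\mathbf Q^{1/2}\cdot\|$ gives, for $0<\epsilon<1$,

$$
(1-\epsilon)\langle v,\mathbf{PQP}v\rangle-\frac{N\bar q\,t^2}{\epsilon}\ \le\ \langle v,\mathbf Qv\rangle\ \le\ \frac{\langle v,\mathbf{PQP}v\rangle}{1-\epsilon}+\frac{N\bar q\,t^2}{\epsilon}.
$$

Taking $\epsilon=\bar q/|k_2|$ on the right proves (2), and hence the first limit in (1). If $\bar q=0$, then $\mathbf Q=\mathbf{PQP}$ and (2) is immediate.

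For the second limit, apply the left inequality on the span of $1$ and the first $j$ mean-zero eigenfunctions of $\mathbf{PQP}$. This gives

$$
s_{j+1}(k_2)\ge\min\{(1-\epsilon)\mu_j,\ N(k_2-\bar q/\epsilon)\}.
$$

Let $k_2\to+\infty$ and then $\epsilon\to0$. •

## B Proof of Theorem 1

Let $B_R$ be the ball of radius $R$, and put $\Omega=|B_1|$. Radial functions are integrated against $dM(r)=D\Omega\,r^{D-1}A(r)\,dr$. We take $A$ to be right-continuous and define a positive measure on $(0,\infty)$ by

$$
d\rho(R)=-|B_R|\,dA(R).
$$

Since $A(r)=-\int_{(r,\infty)}dA$, Fubini's theorem gives, for every bounded radial $F$,

$$
\int F\,dM=\int\Big(\frac1{|B_R|}\int_{B_R}F\,dx\Big)\,d\rho(R). \tag{3}
$$

In particular, $\rho$ has mass $N$. It is a single atom exactly when $A$ is a pill-box.

Define

$$
\varphi_l(z)=\Gamma(D/2)\,(2/z)^{D/2-1}J_{l+D/2-1}(z),\qquad S_lg(r)=\int\varphi_l(\kappa r)\,g(\kappa)\,d\sigma(\kappa).
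$$

We use the plane-wave form of the Funk–Hecke formula [12]. For $Y$ of degree $l$,

$$
\int e^{iz\theta\cdot\theta'}Y(\theta')\,d\theta'=i^l\varphi_l(z)Y(\theta).
$$

It implies $|\varphi_l|\le1$ on the real line. So $S_l:L^2(\sigma)\to L^2(M)$ is Hilbert–Schmidt, and each $S_lg$ is bounded and continuous.

**Lemma 1** *The numbers $\lambda_{l,j}$ and $\mu_j$ are respectively the max–min values on $L^2(\sigma)$ of the forms*

$$
q_l(g)=\|S_lg\|^2,\qquad q_*(g)=\|\mathbf PS_0g\|^2,
$$

*with zeros appended if $L^2(\sigma)$ is finite-dimensional.*

**Proof.** Insert Bochner's representation into $\mathbf Q$ and apply the plane-wave formula twice. In sector $l$, this shows that $\mathbf Q$ has the kernel

$$
c_l(r,s)=\int\varphi_l(\kappa r)\varphi_l(\kappa s)\,d\sigma(\kappa)
$$

with respect to $M$. Thus $\mathbf Q=S_lS_l^*$ in sector $l$, and $\mathbf{PQP}=(\mathbf PS_0)(\mathbf PS_0)^*$ in sector 0. For a compact operator $S$, the operators $SS^*$ and $S^*S$ have the same non-zero eigenvalues, with the same multiplicities. •

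**Lemma 2** *Let $g\in L^2(\sigma)$, and put $f=S_lg$, $\tilde f=S_{l+2}g$ and $m=f+\tilde f$. Then*

$$
q_l(g)-q_{l+2}(g)=\frac D{D+2l}\int m^2\,d\rho. \tag{4}
$$

*When $l=0$, we also have $\tilde f=-rm'/D$ and*

$$
q_*(g)=q_2(g)+\int(m-\bar m)^2\,d\rho,\qquad \bar m=\frac1N\int m\,d\rho. \tag{5}
$$

**Proof.** Take $\nu=l+D/2-1$ in the Bessel identities

$$
J_\nu+J_{\nu+2}=\frac{2(\nu+1)}zJ_{\nu+1},\qquad (z^{\nu+1}J_{\nu+1})'=z^{\nu+1}J_\nu .
$$

They give

$$
\big(z^{D+l}(\varphi_l+\varphi_{l+2})\big)'=(D+2l)\,z^{D+l-1}\varphi_l .
$$

Integrate from $0$ to $\kappa R$, and then against $g\,d\sigma$. The result is

$$
m(R)=\frac{D+2l}{R^{D+l}}\int_0^Rr^{D+l-1}f(r)\,dr. \tag{6}
$$

An atom of $\sigma$ at $\kappa=0$ satisfies this identity directly.

Hence $m$ is $C^1$ on $(0,\infty)$, and

$$
f=\frac{rm'+(D+l)m}{D+2l},\qquad \tilde f=\frac{lm-rm'}{D+2l}.
$$

Consequently

$$
r^{D-1}(f^2-\tilde f^2)=\frac{r^{D-1}m\,(2rm'+Dm)}{D+2l}=\frac{(r^Dm^2)'}{D+2l}.
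$$

Since $m$ is bounded, the average of $f^2-\tilde f^2$ over $B_R$ is $D\,m(R)^2/(D+2l)$. Equation (3) now gives (4).

For $l=0$, equation (6) says that $m(R)$ is the average of $f$ over $B_R$. So $\int f\,dM=N\bar m$ by (3). Therefore $q_*(g)=q_0(g)-N\bar m^2$, and (5) follows from (4). •

For $l=0$, the identity on a single ball is the familiar isometry property of the identity minus Hardy's averaging operator [2].

**Lemma 3** *Under the hypothesis of part 2, every bounded $m\in C^1(0,\infty)$ satisfies*

$$
\int(m-\bar m)^2\,d\rho\le\frac D\beta\int\Big(\frac{rm'}D\Big)^2dM .
$$

**Proof.** The first step is the usual Cauchy–Schwarz argument for variance inequalities of Chernoff's type [3].

Since $N<\infty$, the function $V$ is not constant, so $A$ decays at least exponentially in $r^\beta$. Thus $h=N^{-1}\int R^\beta\,d\rho$ is finite. For $R<R'$,

$$
\big(m(R')-m(R)\big)^2\le(R'^\beta-R^\beta)\int_R^{R'}\frac{m'(r)^2}{\beta r^{\beta-1}}\,dr .
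$$

Integrate this against $N^{-1}d\rho(R)\,d\rho(R')$ over $R<R'$. We obtain

$$
\int(m-\bar m)^2d\rho\le\int_0^\infty\frac{m'(r)^2\,T(r)}{\beta r^{\beta-1}}\,dr,\qquad T(r)=\int_{(r,\infty)}(R^\beta-h)\,d\rho(R). \tag{7}
$$

We claim that $G(r)=\Omega r^{D+\beta}A(r)-T(r)$ is non-negative. It tends to zero at both $0$ and $\infty$. As measures,

$$
dG=\Omega(D+\beta)r^{D+\beta-1}A\,dr+\Omega h\,r^D\,dA .
$$

In the interior of the support of $A$, this equals

$$
\Omega\,r^{D+\beta-1}A(r)\,\big[D+\beta-h\beta V'(r^\beta)\big]\,dr .
$$

The bracket is non-increasing, because $V$ is convex. If the support is bounded, $dG$ has a non-positive atom at its edge and vanishes beyond it. So $G$ is first non-decreasing and then non-increasing, which proves the claim.

The right side of (7) is therefore at most

$$
\frac\Omega\beta\int r^{D+1}m'^2A\,dr=\frac D\beta\int\Big(\frac{rm'}D\Big)^2dM. \qquad\bullet
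$$

We can now assemble the theorem.

**Parts 1 and 2.** Equation (5) gives $q_*\ge q_2$. Under the hypothesis of part 2, lemma 3 and the identity $\tilde f=-rm'/D$ give $q_*\le(1+D/\beta)\,q_2$. Apply lemma 1 and (1).

**Part 3.** For a pill-box the variance in (5) vanishes, so $q_*=q_2$.

Conversely, suppose that $\mu_j=\lambda_{2,j}$ for every $j$. The positive trace-class operator with form $q_*-q_2$ then has trace zero, so it vanishes. By (5), $m$ is constant on the support of $\rho$, for every $g$.

Suppose that this support contains two radii $R_1\ne R_2$. Put

$$
b(z)=\varphi_0(z)+\varphi_2(z)=1-\frac{z^2}{2(D+2)}+\cdots .
$$

Since $g$ is arbitrary, $b(\kappa R_1)-b(\kappa R_2)$ vanishes on the support of $\sigma$. This is an entire function of $\kappa$ that is not identically zero, so its zeros have no finite accumulation point. That contradicts the hypothesis. Hence $\rho$ is a single atom.

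**Part 4.** Equation (4) gives $q_l\ge q_{l+2}$. For a pill-box of radius $R$, the two forms agree on the subspace $\{g:m(R)=0\}$, which has codimension at most one. So $\lambda_{l+2,j}\ge\lambda_{l,j+1}$. •

## C Proof of Theorem 2

Scaling $A$ multiplies $\mathbf Q$ and $\mathbf J$ by the same constant, so we take $A$ to be the indicator of $B=B_R$.

For $D\ge2$ we have $\varphi_0(z)<1$ when $z>0$. Since $C$ is not constant, it follows that $C(r)<C(0)$ for every $r>0$.

**Lemma 4** *The kernel $c_1$ is non-negative. The eigenvalue $\lambda_{1,1}$ is simple within its sector, with a positive radial eigenfunction. Moreover $\lambda_{l,1}<\lambda_{1,1}$ for every $l\ge2$.*

**Proof.** Fix $r,s>0$. The function $K(t)=C\big(\sqrt{r^2+s^2-2rst}\big)$ is continuous and non-decreasing on $[-1,1]$.

Let $P^{(\alpha)}_n$ be the Gegenbauer polynomial of index $\alpha$, normalised to equal $1$ at $t=1$. For $\alpha=0$ it is the Chebyshev polynomial. The Funk–Hecke formula and an integration by parts give, for $l\ge1$,

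$$
\begin{aligned}
c_l(r,s)&=Z\int_{-1}^1K(t)\,P_l^{(D/2-1)}(t)\,(1-t^2)^{(D-3)/2}\,dt\\
&=\frac Z{D-1}\int_{-1}^1P_{l-1}^{(D/2)}(t)\,(1-t^2)^{(D-1)/2}\,dK(t).
\end{aligned}
$$

Here $Z>0$ depends only on $D$.

Now $P_0^{(D/2)}=1$, while $|P_{l-1}^{(D/2)}|<1$ on $(-1,1)$ for $l\ge2$. Hence $|c_l|\le c_1$. For $l\ge2$ this inequality is strict wherever $c_1>0$. Also $c_1(r,s)>0$ whenever $C(|r-s|)>C(r+s)$, and so in a neighbourhood of each point $(r,r)$ with $r>0$. In particular $\lambda_{1,1}>0$.

If $f$ is a leading eigenfunction of $c_1$, then so is $|f|$, by the variational principle. Both are continuous. The eigenvalue equation shows that if $|f|$ vanishes at a point of $(0,R)$, it vanishes near that point. So $f$ has no zeros in $(0,R)$. Two such functions cannot be orthogonal, which proves simplicity.

Finally, let $l\ge2$. We may assume $\lambda_{l,1}>0$. For a corresponding unit eigenfunction $f$,

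$$
\lambda_{l,1}\le\iint|c_l|\,|f|\,|f|\,dM\,dM<\iint c_1|f|\,|f|\,dM\,dM\le\lambda_{1,1}. \qquad\bullet
$$

Put $c_*=\max_{0\le s\le R}c_0(R,s)$. Since $c_0(R,s)$ is a spherical average of $C$ and is continuous in $s$, we have $c_*<C(0)$.

**Lemma 5** *If $k_2\le-c_*$, then $s_1(k_2)\le\lambda_{1,1}$.*

**Proof.** We differentiate a radial eigenfunction to obtain a function in the p-sector. This is a standard device, used for example in [5].

Suppose that $\lambda=s_1(k_2)>\lambda_{1,1}$, with eigenfunction $v$. The equation

$$
\lambda v=C*(v1_B)+k_2\int_Bv\,dx
$$

extends $v$ continuously to $\mathbb R^D$. Being radial and monotone, $C$ has locally bounded variation. So $v$ is locally Lipschitz, and

$$
\partial_1(v1_B)=v'(r)\,\theta_1\,1_B-v(R)\,\theta_1\,dS,
$$

where $dS$ is surface measure on $\partial B$.

Differentiating the eigenvalue equation therefore gives, for almost every $r\in(0,R)$,

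$$
\lambda v'(r)-\int c_1(r,s)\,v'(s)\,dM(s)=-v(R)\,|\partial B|\,c_1(r,R).
$$

The operator with kernel $c_1\ge0$ has norm $\lambda_{1,1}<\lambda$. Its Neumann series shows that $v'$ equals $-v(R)$ times a non-negative function.

If $v(R)=0$, it follows that $v=0$ on $B$, which is impossible. So we may take $v(R)>0$. Then $v$ is non-increasing, and hence positive on $B$. But this gives

$$
\lambda v(R)=\int\big(c_0(R,s)+k_2\big)\,v(s)\,dM(s)\le0,
$$

a contradiction. •

Now let $k_2\le-C(0)<-c_*$. Suppose that $s_1(k_2)=\lambda_{1,1}$, with unit eigenfunction $v$. By lemma 5,

$$
\lambda_{1,1}\ge s_1(-c_*)\ge\lambda_{1,1}+(-c_*-k_2)\langle1,v\rangle^2 .
$$

Hence $\langle1,v\rangle=0$, and so $\mu_1\ge\lambda_{1,1}$. But theorem 1 and lemma 4 give $\mu_1=\lambda_{2,1}<\lambda_{1,1}$.

Therefore $s_1(k_2)<\lambda_{1,1}$. Together with lemma 4, this proves the theorem. •

## D Proof of Theorem 3

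### D.1 Rescaling

Normalise so that $A(0)=1$ and $\int C=1$. Define $\ell$ and $\eta$ by $\varepsilon=\ell^{1+\gamma/2}$ and $\eta=\ell^{\gamma/2}$. Substitute $x=\ell y$, and divide all eigenvalues by $\varepsilon^D$. The system then has density $A_\eta(y)=A(\ell y)$ and covariance $\eta^{-D}C(y/\eta)$.

Put $u=A_\eta v$, so that the DC constraint reads $\int u\,dy=0$. Let $\hat u$ be the unitary Fourier transform, and let $\hat C(\xi)=\int C(x)e^{-i\xi\cdot x}dx$. Define

$$
U_\eta=\frac{1/A_\eta-1}{\eta^2},\qquad W_\eta(\xi)=\frac{1-\hat C(\eta\xi)}{\eta^2},\qquad \mathcal E_\eta(u)=\int U_\eta u^2\,dy+\int W_\eta|\hat u|^2\,d\xi .
$$

Where $A_\eta=0$ we have $u=0$, and we interpret $U_\eta u^2$ as zero. Then

$$
\langle v,v\rangle-\langle v,\mathbf Qv\rangle=\eta^2\mathcal E_\eta(u),\qquad \langle v,v\rangle=\int u^2+\eta^2\int U_\eta u^2. \tag{8}
$$

The function $U_\eta$ is non-negative and radially non-decreasing. It converges locally uniformly to $p|y|^\gamma$ as $\eta\to0$.

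Put $\alpha=\frac1{2D}\int|x|^2C\,dx$. Since $C\ge0$, we have $W_\eta(\xi)\to\alpha|\xi|^2$, and for some $\alpha'>0$,

$$
\alpha'\min(|\xi|^2,\eta^{-2})\le W_\eta(\xi)\le\alpha|\xi|^2. \tag{9}
$$

The lower bound uses the Taylor expansion of $\hat C$ at zero, the inequality $\hat C<1$ away from zero, and $\hat C\to0$ at infinity.

Let $\mathcal E(u)=\int(\alpha|\nabla u|^2+p|y|^\gamma u^2)\,dy$. The associated Schrödinger operator has discrete spectrum and a simple positive ground state [15, theorems XIII.47 and XIII.67]. This state is therefore radial. Denote the two lowest eigenvalues by $E_0<E_1$.

### D.2 The two estimates

**Lemma 6** $\displaystyle\limsup_{\eta\to0}\,(1-\mu_1)/\eta^2\le E_0$.

**Proof.** Let $u\in C_c^\infty$ be radial and non-zero, with $\int u=0$. For small $\eta$ we may use $v=u/A_\eta$ as a trial function. By (8) and (9), the upper limit is at most $\mathcal E(u)/\int u^2$. It remains to show that the condition $\int u=0$ does not change the infimum $E_0$ of this quotient.

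Choose a smooth radial $\chi$, supported in $1<|y|<2$, with $\int\chi=1$. Put

$$
\chi_n(y)=\frac1n\sum_{i=1}^n2^{-iD}\chi(2^{-i}y).
$$

Then $\int\chi_n=1$. The terms have disjoint supports and $\gamma\le D$, so

$$
\mathcal E(\chi_n)+\int\chi_n^2=O\Big(n^{-2}\sum_{i=1}^n2^{i(\gamma-D)}\Big)=O(1/n).
$$

For any radial $u\in C_c^\infty$, the functions $u-(\int u)\chi_n$ have integral zero and converge to $u$ in the form norm. Radial functions in $C_c^\infty$ approximate the ground state in that norm. •

**Lemma 7** *Let $\lambda_*=\sup_{l\ge1}\lambda_{l,1}$. Then $\displaystyle\liminf_{\eta\to0}\,(1-\lambda_*)/\eta^2\ge E_1$.*

**Proof.** Suppose that $(1-\lambda_*)/\eta^2\to E<\infty$ along a sequence. Choose corresponding unit eigenfunctions $v_\eta$, orthogonal to all radial functions, and put $u_\eta=A_\eta v_\eta$. By (8), $\mathcal E_\eta(u_\eta)\to E$ and $\int u_\eta^2\to1$.

For each $K>0$, the monotonicity of $U_\eta$ and (9) give

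$$
\limsup\int_{|y|>K}u_\eta^2\le\frac E{pK^\gamma},\qquad \limsup\int_{|\xi|>K}|\hat u_\eta|^2\le\frac E{\alpha'K^2}.
$$

A bounded sequence in $L^2$ is precompact if both it and its Fourier transform have uniformly small tails [14]. So along a subsequence, $u_\eta\to u$ and $\hat u_\eta\to\hat u$, both in $L^2$ and almost everywhere.

The limit $u$ has norm one and is orthogonal to the ground state. Fatou's lemma gives $E\ge\mathcal E(u)\ge E_1$. •

Since $E_0<E_1$, the two lemmas give $\mu_1>\lambda_*$ for small $\varepsilon$. By (1), $s_1(k_2)>\lambda_*$ for every real $k_2$. •

## E Analytic results for Linsker's system

### E.1 The secular equation

We use the known diagonalisation of the gaussian kernel. The first six planar modes are in [11, 16], and the general statement is proposition 4.2 of [4], whose parameter $q$ is our $L$. The eigenvalues are

$$
\lambda_{l,n+1}=N(1-L)^DL^{l+2n},\qquad n\ge0 .
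$$

An orthogonal basis of radial eigenfunctions is

$$
\psi_n=\mathcal L_n^{(D/2-1)}(\tau r^2)\,e^{-b_*r^2/2},\qquad b_*=\frac{1-L}c,\qquad \tau=\frac{1-L^2}{2Lc},
$$

where $\mathcal L_n^{(\cdot)}$ is a Laguerre polynomial. The squared norms are proportional to $w_n$.

The Laguerre generating function, evaluated at $-L$, gives

$$
1=(1+L)^{D/2}\sum_{n\ge0}(-L)^n\psi_n .
$$

So the squared DC component of the normalised $\psi_n$ is $(1-L^2)^{D/2}w_nL^{2n}$, which is never zero. These weights, and the series $F$ below, also occur in [4].

Let $k_2<0$. Since no $\psi_n$ is orthogonal to $1$, a radial eigenfunction of $\mathbf Q+k_2\mathbf J$ with eigenvalue $\lambda>0$ is a multiple of $(\lambda-\mathbf Q)^{-1}1$. Such an eigenfunction exists exactly when $k_2\langle1,(\lambda-\mathbf Q)^{-1}1\rangle=1$. With $\lambda=\lambda_{0,1}x$, this condition becomes

$$
F(x):=\sum_{n\ge0}\frac{w_nL^{2n}}{L^{2n}-x}=\frac1{|k_2|}\Big(\frac{1-L}{1+L}\Big)^{D/2}. \tag{10}
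$$

For $\mathbf{PQP}$ the same argument applies, with right side zero.

The function $F$ is negative for $x>1$. On $(L^2,1)$ it increases strictly from $-\infty$ to $+\infty$. The leading s-mode therefore corresponds to the unique root of (10) in $(L^2,1)$.

### E.2 Proof of Theorem 4

The $n$th term in the sum defining $\Phi$ is

$$
\frac{w_n}{L^{-1}+L^{-2}+\dots+L^{-(2n-1)}}.
$$

It increases strictly with $L$, from $0$ to $w_n/(2n-1)$. Since $w_n\ge1$ for $D\ge2$, the continuous function $\Phi$ decreases strictly from $1$ to $-\infty$. So it has exactly one zero.

**Parts 1 and 2.** The 2p eigenvalue corresponds to $x=L$, and it exceeds all other eigenvalues with $l\ge1$. Direct substitution gives $F(L)=\Phi(L)/(1-L)$.

For $k_2<0$, we therefore have $s_1(k_2)<\lambda_{1,1}$ exactly when

$$
\frac{\Phi(L)}{1-L}>\frac1{|k_2|}\Big(\frac{1-L}{1+L}\Big)^{D/2},
$$

and $s_1(k_2)>\lambda_{1,1}$ exactly when the reverse strict inequality holds. For $k_2\ge0$ we have $s_1(k_2)\ge\lambda_{0,1}>\lambda_{1,1}$. This proves both parts.

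**Part 3.** The leading s-mode is $v=(\lambda-\mathbf Q)^{-1}1$, with $\lambda_{0,2}<\lambda<\lambda_{0,1}$. Iterating $\lambda v=1+\mathbf Qv$ gives

$$
v-\frac1\lambda=\sum_{i=1}^{n-1}\lambda^{-i-1}\mathbf Q^i1+\lambda^{-n}\mathbf Q^nv. \tag{11}
$$

The operator $\mathbf Q$ maps $e^{-br^2/2}$ to a positive multiple of $e^{-\tilde br^2/2}$, where

$$
\frac1{\tilde b}=c+\frac1{b+1/a}.
$$

The map $b\mapsto\tilde b$ is increasing and fixes $b_*$. Starting from $b=0$, all its iterates are less than $b_*$. Hence each $\mathbf Q^i1/\psi_0$ is increasing in $r$.

Because $\lambda>\lambda_{0,2}$, the last term of (11) is a multiple of $\psi_0$ plus a remainder that tends to zero in norm. Along a subsequence, $(v-1/\lambda)/\psi_0$ is therefore an almost-everywhere limit of non-decreasing functions. Being continuous, it is non-decreasing. Adding $1/(\lambda\psi_0)$ shows that $v/\psi_0$ is strictly increasing.

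Finally,

$$
\langle v,\psi_0\rangle=\frac{\langle1,\psi_0\rangle}{\lambda-\lambda_{0,1}}<0,
$$

so $v$ is negative somewhere. By dominated convergence $\mathbf Qv\to0$ as $r\to\infty$, so $v\to1/\lambda>0$. Thus $v$ vanishes at exactly one radius, and changes sign there. •

### E.3 Optimality of the factor $1+D/2$

The ratio $y=\mu_1/\lambda_{2,1}$ solves $F(yL^2)=0$. As $L\to0$, that is, as $c/a\to\infty$,

$$
F(yL^2)\to1-\frac{D/2}{y-1}
$$

for each $y>1$. The function $F$ is increasing on $(L^2,1)$, and this limit changes sign at $y=1+D/2$. Hence $\mu_1/\lambda_{2,1}\to1+D/2$. •

## References

[1] J. Benedikt, V. Bobkov, R.N. Dhara and P. Girg (2021). Nonradiality of second eigenfunctions of the fractional Laplacian in a ball, arXiv:2102.08298.

[2] A. Brown, P.R. Halmos and A.L. Shields (1965). Cesàro operators, *Acta Sci. Math. (Szeged)* **26**, 125–137.

[3] H. Chernoff (1981). A note on an inequality involving the normal distribution, *Ann. Probab.* **9**, 533–535.

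[4] B. Ebner, D. Edelmann, N. Henze, F. Ouimet and D. Richards (2026). Spectral analysis of Gaussian integral operators arising in BHEP tests, arXiv:2609.28464.

[5] M.M. Fall, P.A. Feulefack, R.Y. Temgoua and T. Weth (2021). Morse index versus radial symmetry for fractional Dirichlet problems, *Adv. Math.* **384**, 107728.

[6] J. Feng, H. Pan and V.P. Roychowdhury (1995). A rigorous analysis of Linsker-type Hebbian learning, in *Advances in Neural Information Processing Systems 7*, 319–326.

[7] G.H. Golub (1973). Some modified matrix eigenvalue problems, *SIAM Review* **15**, 318–334.

[8] G.N. Watson (1944). *A treatise on the theory of Bessel functions*, 2nd ed., Cambridge University Press. (Source of the Bessel identities in lemma 2.)

[9] M. Kwaśnicki and J. Wszoła (2026). Dirichlet–Neumann bracketing for nonlocal operators, arXiv:2609.24892.

[10] R. Linsker (1986). From basic network principles to neural architecture (series), *Proc. Nat. Acad. Sci. USA* **83**, 7508–7512, 8390–8394, 8779–8783.

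[11] D.J.C. MacKay and K.D. Miller (1990). Analysis of Linsker's application of Hebbian rules to linear networks, *Network* **1**, 257–298.

[12] C. Müller (1966). *Spherical harmonics*, Lecture Notes in Mathematics 17, Springer.

[13] R.J. Noll (1976). Zernike polynomials and atmospheric turbulence, *J. Opt. Soc. Am.* **66**, 207–211.

[14] R.L. Pego (1985). Compactness in $L^2$ and the Fourier transform, *Proc. Amer. Math. Soc.* **95**, 252–254.

[15] M. Reed and B. Simon (1978). *Methods of modern mathematical physics IV: Analysis of operators*, Academic Press.

[16] D.S. Tang (1989). Information-theoretic solutions to early visual information processing: Analytic results, *Phys. Rev. A* **40**, 6626–6635.
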